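# Exact recovery of arbitrary time warpings of band-pass Gaussian signals: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A real stationary Gaussian signal $X$, whose power spectrum is positive on a single frequency band and zero elsewhere, is observed without noise through an unknown clock: $Y=X\circ\gamma$. We show that if the mean number of local maxima per unit time exceeds the bandwidth, then one infinite realization of $Y$ almost surely determines $\gamma$ exactly, up to an affine map. Neither the spectrum nor the band needs to be known, and $\gamma$ may be any increasing homeomorphism, even one that depends on $X$. The true clock is characterized by a minimum bandwidth principle, which also gives a consistent estimator from finite records.

The threshold is sharp. If the rate of maxima is smaller than the bandwidth, and the spectrum is bounded above and away from zero on the band, there is a signal-dependent warping on which every procedure fails almost surely.

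## 1. Introduction

The sound of an accelerating engine can be described as a stationary random signal played with a varying clock. In the *timbre×dynamics* models of Omer and Torrésani [1], both the spectrum and the clock are unknown, and both must be estimated from one recording. The basic question is how much of the clock such a recording contains.

Existing answers use either roughness of the signal or regularity of the clock. The consistent estimators of [2, 3] exploit fluctuations at arbitrarily fine scales, which a band-limited signal does not have. The likelihood method of [1], developed further in [4], replaces the warping by its tangent over the support of each wavelet, with an error controlled by $\|\gamma''\|_\infty$. Rapid variations remain a difficulty in practice [5].

In sampling theory, uniqueness results for warped band-limited functions restrict the class of warpings. This is so for the work on Clark's conjecture [6], on shape from bandwidth [8], and on sampling at unknown locations [9]. Choosing a warping that makes a signal as nearly band-limited as possible was proposed in [7].

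We remove all restrictions on the clock, for the band-pass signals that serve as the test case in [1]. An arbitrary warping leaves only the ordered sequence of heights of the local extrema. Statistics of these heights have been used as warping-invariant descriptors [10]. We prove that the heights can determine the entire signal, including the times at which they occurred. The threshold is reached when the rate of extrema equals Landau's rate [12], the measure of the spectral support. Every band of at most one octave is above the threshold.

The closest classical result is Logan's theorem [11]: a generic signal occupying less than an octave is determined, up to a factor, by the *times* of its zeros. There the data impose linear conditions on the signal. Here all times are lost, and the conditions are nonlinear.

The proof has two main steps. A dimension count shows that two signals with the same heights have the same space of first order variations of these heights. A propagation property of spectral gaps then recovers the sampling times from that space. The converse follows from a volume estimate for random trigonometric polynomials.

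Several ideas are borrowed. Identity (3) below is Logan's device. The dimension count is related to information dimension [13]. The propagation lemma is an instance of Holmgren's principle [14, Ch. 8], for which we give an elementary proof. Recovering points from a space of samples is analogous to [21], and the multiscale covering in the converse is in the spirit of [20].

Section 2 fixes notations. Section 3 states the results, and Section 4 gives examples. Proofs are collected in Section 5, and Section 6 concludes.

## 2. Notations and background

### 2.1. Random signal models

We write $\hat f(\nu)=\int f(t)e^{-2i\pi\nu t}dt$. The *spectrum* of a function of polynomial growth is the support of $\hat f$. A *band* is a set
$$\Sigma=[-\nu_2,-\nu_1]\cup[\nu_1,\nu_2],\qquad 0\le\nu_1\le\nu_2<\infty .$$
Its bandwidth is $B=\nu_2-\nu_1$, so that $|\Sigma|=2B$. We set $\Sigma^\eta=\Sigma+[-\eta,\eta]$.

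A *band-pass Gaussian signal* is a real, centered, stationary Gaussian process whose spectral density $\mathcal S$ is positive almost everywhere on a band with $B>0$, and zero elsewhere. We use the following standard facts (see [15]). The process is ergodic. Almost surely it is entire, it and each of its derivatives are $O(\sqrt{\log|t|})$, and its real critical points are nondegenerate. Their mean number per unit time is
$$\rho=2\left(\frac{\int\nu^4\mathcal S(\nu)\,d\nu}{\int\nu^2\mathcal S(\nu)\,d\nu}\right)^{1/2}\in(2\nu_1,2\nu_2).\tag{1}$$

A *marked signal* is a continuous function $x$ with times $\dots<t_{-1}<t_0=0<t_1<\dots$ tending to $\pm\infty$, such that $x$ is alternately strictly increasing and strictly decreasing between them. Its sequence of *heights* is $a(x)=(x(t_k))_{k\in\mathbb Z}$, and its shift is $\theta x=x(t_1+\cdot)$.

Let $T_0$ be the last extremum of $X$ before time $0$. The law of $X(T_0+\cdot)$ is $\rho t_1\,d\mathbb P^\circ$, where $\mathbb P^\circ$ is the *Palm law* at extrema. This law is $\theta$-invariant and ergodic, and $\mathbb E^\circ t_1=1/\rho$ [16].

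### 2.2. Band-limited functions

$PW_\Gamma$ denotes the space of $L^2$ functions with spectrum in $\Gamma$. We need three classical results.

**Plancherel–Pólya** [17]. For bounded $\Gamma$ and $f\in PW_\Gamma$,
$$\sum_{i\in\mathbb Z}\ \sup_{|t-i|\le2}|f^{(j)}(t)|^2\le C_{\Gamma,j}\|f\|^2.\tag{2}$$
The same holds over one period for $L$-periodic functions with spectrum in $\Gamma$, uniformly in integers $L\ge1$.

**Cartwright–Levinson** [17]. Let $f\not\equiv0$ have polynomial growth, and let the convex hull of its spectrum have length $\ell<\infty$. Then $f$ has $2\ell r+o(r)$ zeros in $|z|\le r$, counted with multiplicity.

**Logan, Eremenko–Novikov** [18, Theorem 1]. If a real function $f\not\equiv0$ of polynomial growth has no spectrum in $(-\nu_1,\nu_1)$, its sign changes have lower density at least $2\nu_1$.

Finally, write $X'=Z+Z^*$, where $Z$ is the positive frequency part and $Z^*(z)=\overline{Z(\bar z)}$. Split $h\in PW_\Sigma$ into its positive and negative frequency parts $h_\pm$. The function $W_h=h_+Z^*-h_-Z$ has spectrum in $[-B,B]$, and
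$$W_h(t)=-Z(t)h(t)\qquad\text{whenever }X'(t)=0.\tag{3}$$

## 3. Time warping and exact estimation

### 3.1. Model and threshold

The observation is
$$Y(t)=X(\gamma(t)),\qquad t\in\mathbb R,$$
where $\gamma$ is an increasing homeomorphism of $\mathbb R$. This is the warping model of [2, 5]. It does not include the factor $\sqrt{\gamma'}$ or the additive noise of [1]. Affine time changes preserve stationarity, so one can only hope to find $\alpha\gamma+\beta$ for some constants $\alpha>0$ and $\beta$.

**Theorem 1.**

1. *There is a Borel map $\mathcal R:\mathbb R^{\mathbb Z}\to C(\mathbb R)$ with the following property. For every band-pass Gaussian signal with $\rho>|\Sigma|$, almost surely,*
$$\mathcal R\big(a(X(T+\cdot))\big)=X(T+\cdot/\rho)\quad\text{for every extremum time }T.$$
*On this event, simultaneously for all increasing homeomorphisms $\gamma$, the observation $X\circ\gamma$ determines $\gamma$ up to an affine map and $\mathcal S$ up to a dilation.*

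2. *Let $X$ be a band-pass Gaussian signal with $\rho<|\Sigma|$, and assume that $\mathcal S$ is bounded above and away from zero on $\Sigma$. Under $\mathbb P^\circ$, the conditional law of the signal given its heights is almost surely atomless. There is a warping $\gamma_*$, depending on $X$, which no Borel function of $X\circ\gamma_*$ recovers up to an affine map with positive probability, even if $\mathcal S$ is known.*

*Proof.* See Sections 5.2 and 5.4. □

Since maxima and minima alternate, $\rho>|\Sigma|$ says that the rate of local maxima exceeds $B$.

### 3.2. A minimum bandwidth principle

Recovery rests on the following rigidity statement. Time is normalized so that there is one extremum per unit time on average. The competing signal need not be Gaussian.

**Theorem 2.** *Let $X$ have the Palm law of a band-pass Gaussian signal with $\rho=1$ and $|\Sigma|<1$. Let $\tilde X$ be a random marked signal, with extrema at $\tilde t_k$, such that $(X,\tilde X)$ is stationary and ergodic under $\theta\times\theta$. Assume that*
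$$a(\tilde X)=a(X),\qquad \mathbb E\,\tilde t_1=1,\qquad\mathbb E\int_0^{\tilde t_1}\tilde X^2<\infty,$$
*and that the spectrum of $\tilde X$ lies in a fixed band $\tilde\Sigma$. Then $|\tilde\Sigma|\ge|\Sigma|$, and equality implies $\tilde X=X$ almost surely.*

*Proof.* See Section 5.1. □

The ergodic theorem gives $t_k\sim\tilde t_k\sim k$. Hence $\tilde X=O(\sqrt{\log|t|})$, and its spectrum is well defined.

### 3.3. Estimation procedure

Suppose that $Y$ has successive extrema at $u_0<\dots<u_n$, with heights $a_0,\dots,a_n$. Fix a constant $H$. A *candidate* is a real function $f$, with spectrum in a band contained in $[-1,1]$, together with times $0=s_0<\dots<s_n=n$. We require that $f(s_k)=a_k$, that $f$ be monotone between these times, and that
$$\int_0^nf^2+\sum_{k=0}^{n-1}\int\frac{f(s_k+t)^2}{1+t^2}\,dt\le Hn.\tag{4}$$
The estimator selects a candidate whose bandwidth is within $1/n$ of the infimum.

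**Proposition 1.** *Let $X$ be a band-pass Gaussian signal with $\rho>|\Sigma|$, and let $H$ exceed a finite constant depending on $\mathcal S$. Almost surely, for every $\gamma$ and every initial extremum $u_0$, candidates exist for all large $n$, and any such selection satisfies*
$$\frac1n\sum_{k=0}^{n-1}\Big|(s_{k+1}-s_k)-\rho\big(\gamma(u_{k+1})-\gamma(u_k)\big)\Big|\longrightarrow0 .$$

*Proof.* See Section 5.3. □

The error is measured on individual half oscillations, without any smoothing of the clock.

## 4. Examples

**One octave.** If $\nu_2\le2\nu_1$, then (1) gives $\rho>2\nu_1\ge|\Sigma|$. Exact recovery holds for every spectral shape that is positive on the band.

**Low-pass signals.** If $\nu_1=0$, then $\rho<2\nu_2=|\Sigma|$. Recovery fails whenever $\mathcal S$ is bounded above and away from zero on the band.

**Ideal band-pass noise.** For constant $\mathcal S$ and $r=\nu_2/\nu_1$, the threshold is the root $r_*\approx4.52$ of
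$$3(r^5-1)=5(r^3-1)(r-1)^2,\qquad r>1.$$
Arbitrary warpings can be undone if $r<r_*$, and cannot if $r>r_*$.

## 5. Proofs of the main results

### 5.1. Proof of Theorem 2

Let $w_k>0$ be defined by
$$w_k^2=\min\big(1,\ t_{k+1}-t_k,\ t_k-t_{k-1},\ \tilde t_{k+1}-\tilde t_k,\ \tilde t_k-\tilde t_{k-1}\big).$$
The sum of $w_k^2$ over the $t_k$ in a unit interval is at most $2$. By (2),
$$\sum_kw_k^2\sup_{|t-t_k|\le1}\big(|f|^2+|f'|^2\big)\le C_\Gamma\|f\|^2,\qquad f\in PW_\Gamma,\tag{5}$$
and likewise with $\tilde t_k$. Define $A_\Gamma f=(w_kf(t_k))_k$, and let $\mathcal T(\Gamma)\subset\ell^2(\mathbb Z)$ be the closure of its range. Define $\tilde A_\Gamma$ and $\tilde{\mathcal T}(\Gamma)$ with the times $\tilde t_k$ and the same weights. We abbreviate $\mathcal T=\mathcal T(\Sigma)$ and $\tilde{\mathcal T}=\tilde{\mathcal T}(\tilde\Sigma)$.

These random subspaces are stationary: shifting the pair shifts the indices. For a stationary subspace with orthogonal projection $P$, its von Neumann dimension is $\dim=\mathbb E\langle Pe_0,e_0\rangle$. Two nested stationary subspaces of equal dimension coincide almost surely, because the difference of their projections annihilates every $e_k$.

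**Lemma 1.** *For compact $\Gamma$ one has $\dim\mathcal T(\Gamma)\le|\Gamma|$. Moreover $\dim\mathcal T=|\Sigma|$.*

*Proof.* Take the polar decomposition $A_\Gamma=U|A_\Gamma|$ and set $f_k=U^*e_k$. If $K_t$ is the reproducing kernel of $PW_\Gamma$, then $\sum_k|f_k(t)|^2=\|UK_t\|^2\le|\Gamma|$, with equality when $A_\Gamma$ is injective. Stationarity gives
$$\dim\mathcal T(\Gamma)=\mathbb E\sum_j\int_{t_j}^{t_{j+1}}|f_0|^2=\mathbb E\int_0^{t_1}\sum_j|f_{-j}|^2\le|\Gamma|,$$
again with equality in the injective case. It remains to prove injectivity for every band $\Gamma$ obtained from $\Sigma$ by decreasing $\nu_2$.

Almost surely $Z$ has no real zero, and $Z$ and $Z^*$ have no common zero. Indeed, $Z(t)$ is a nondegenerate Gaussian vector in $\mathbb R^2$ depending smoothly on one parameter. For nonreal $z$, $(Z(z),Z(\bar z))$ is a nondegenerate Gaussian vector in $\mathbb R^4$ depending on two parameters. Bulinskaya's lemma [15] applies to both. Also, the spectrum of $Z$ is almost surely all of $[\nu_1,\nu_2]$.

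Let $A_\Gamma h=0$. By (3), $W_h$ has real zeros of density $1>2B$, so $W_h\equiv0$. Thus $h_+$ vanishes at all zeros of $Z$, with multiplicity. Its spectrum lies in a strictly shorter interval than that of $Z$, so Cartwright–Levinson gives $h_+=0$. Then $h_-=0$. □

**Lemma 2.** $\dim\overline{\mathcal T+\tilde{\mathcal T}}\le|\tilde\Sigma|$.

*Proof.* Suppose that this dimension exceeds $|\tilde\Sigma|+\kappa$, where $0<\kappa<|\Sigma|$. We shall cover the typical trajectories of $X$ by too few balls.

*Step 1: rank.* The real matrix $G=A_\Sigma A_\Sigma^*+\tilde A_{\tilde\Sigma}\tilde A_{\tilde\Sigma}^*$ is uniformly bounded, and its range has closure $\overline{\mathcal T+\tilde{\mathcal T}}$. Let $G_n$ be its section on the indices $0\le k<n$. By the ergodic theorem, the entries linking these indices to the others have squared sum $o(n)$. Therefore $n^{-1}\operatorname{tr}G_n^p\to\mathbb E(G^p)_{00}$ for every $p$.

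The eigenvalue distribution of $G_n$ thus converges to the mean spectral measure of $G$ at $e_0$. This measure gives mass greater than $|\tilde\Sigma|+\kappa$ to $(\sigma^2,\infty)$ for some $\sigma>0$.

*Step 2: localization.* Fix $\eta>0$ small in terms of $\kappa$ and the bands, and put $J=[-\eta n,(1+\eta)n]$. Let $\mathcal H$ be the space of real pairs in $PW_{\Sigma^\eta}\oplus PW_{\tilde\Sigma^\eta}$. The quadratic form $\int_J|F|^2$ on $\mathcal H$ has trace $|J|(|\Sigma^\eta|+|\tilde\Sigma^\eta|)$. Its eigenvectors with eigenvalue at least $1-\eta$ span a space $E$ of ordinary dimension at most $(|\Sigma|+|\tilde\Sigma|+C\eta)n$, and
$$\|(1-P_E)F\|^2\le\eta^{-1}\int_{J^c}|F|^2.\tag{6}$$

Choose a real Schwartz function $\varphi$ with integral $1$ and spectrum in $[-\eta,\eta]$. Set $\chi=1_J*\varphi$ and $F=(\chi X,\chi\tilde X)\in\mathcal H$. Fix $\delta<1$ small in terms of $\sigma$, with $\mathbb P(w_0^2\le\delta)<\eta$. With probability tending to one, the following event $\Omega_n$ holds:

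- $t_n,\tilde t_n\le(1+\eta/2)n$ and $\|F\|^2\le Cn$;
- $|X(t)|,|\tilde X(t)|\le\log(n+|t|)$ for all $t$;
- $G_n$ has at least $(|\tilde\Sigma|+\kappa)n$ eigenvalues above $\sigma^2$;
- $K=\{0\le k<n:w_k^2>\delta\}$ has at least $(1-\eta)n$ elements.

On $\Omega_n$, (6) gives $\|(1-P_E)F\|=O(\log n)$.

*Step 3: linearization.* Divide $\Omega_n$ into cells according to $K$, the type of the extremum at $0$, and the integers $\lfloor t_k/\delta\rfloor,\lfloor\tilde t_k/\delta\rfloor$ for $0\le k<n$. These sequences are nondecreasing, so there are at most $e^{C_\delta n}$ cells.

Take two realizations in one cell, and write $g=X^1-X^2$ and $\tilde g=\tilde X^1-\tilde X^2$. For $k\in K$, the distance $|t_k^1-t_k^2|$ is smaller than the adjacent gaps of both realizations. At a maximum, therefore,
$$g(t_k^2)\le a_k^1-a_k^2\le g(t_k^1).$$
The inequalities are reversed at a minimum. The same holds for $\tilde g$, since the heights are the same. Hence
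$$g(\xi_k)=a_k^1-a_k^2=\tilde g(\tilde\xi_k)\tag{7}$$
for some $\xi_k,\tilde\xi_k$ in the prescribed intervals of length $\delta$.

Using the times and weights of one reference realization in the cell, define
$$D(f,\tilde f)=\big(w_k(f(t_k)-\tilde f(\tilde t_k))\big)_{k\in K}.$$
Near these times, $1-\chi$ is smaller than any power of $1/n$. By (5) and (7), the difference $\Delta=F^1-F^2$ satisfies
$$\|D\Delta\|\le C\delta\|\Delta\|+1,\tag{8}$$
with $C$ independent of $\delta$.

The matrix $DD^*$ dominates the section of $G$ on $K$. By interlacing, $D$ has at least $(|\tilde\Sigma|+\kappa-\eta)n$ singular values above $\sigma$. The rows of $D$ are reproducing kernels, each with energy $O(1/n)$ outside $J$. By (6), $D(1-P_E)$ has bounded Hilbert–Schmidt norm. All but $O(1)$ of those singular values thus remain above $\sigma/2$ when $D$ is restricted to $E$.

The remaining singular directions span a space $E'\subset E$ of dimension at most $(|\Sigma|-\kappa/2)n$. Since $\delta$ is small in terms of $\sigma$, (8) gives
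$$\|\Delta\|\le2\|P_{E'}\Delta\|+O(\log n).$$
Now cover the ball of radius $C\sqrt n$ in $E'$. For each fixed $\varepsilon<1$ and large $n$, we find that on $\Omega_n$ the restriction $X|_{[0,n]}$ lies in a deterministic union of at most
$$e^{Cn}\varepsilon^{-(|\Sigma|-\kappa/2)n}$$
balls of radius $\varepsilon\sqrt n$ in $L^2[0,n]$. Here $C$ does not depend on $\varepsilon$.

*Step 4: Gaussian small balls.* Return to the time-stationary process. By absolute continuity, $X(T_0+\cdot)$ lies in this union with probability tending to one. Round $T_0$ to $n^{-1}\mathbb Z\cap[-n,0]$. With probability tending to one, one of $n^2+1$ fixed translates of $X$ then lies in the union of the doubled balls.

Choose $c>0$ such that $\Gamma=\{\mathcal S\ge c\}$ has measure greater than $|\Sigma|-\kappa/4$. The compression to $[0,n]$ of the frequency projection on $\Gamma$ has trace $|\Gamma|n$, and its square has trace $|\Gamma|n+o(n)$. Consequently the covariance of $X|_{[0,n]}$ has at least $(|\Sigma|-\kappa/4)n$ eigenvalues above $c/2$.

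A Euclidean ball of radius $r$ has volume at most $e^{\pi r^2}$ in every dimension. Scaling shows that each doubled ball has probability at most $e^{Cn}\varepsilon^{(|\Sigma|-\kappa/4)n}$. We obtain
$$1-o(1)\le e^{Cn}\varepsilon^{\kappa n/4},$$
which is false for small $\varepsilon$. □

Lemmas 1 and 2 give $|\Sigma|\le|\tilde\Sigma|$. Assume from now on that equality holds. Then $\overline{\mathcal T+\tilde{\mathcal T}}$ has the same dimension as $\mathcal T$, so
$$\tilde{\mathcal T}\subset\mathcal T.\tag{9}$$

Put $y_k=\tilde t_k-t_k=o(k)$, and call the level sets of $k\mapsto y_k$ *classes*. For $K\subset\mathbb Z$, define
$$\mathcal N_K(r)=\int_1^r\#\{k\in K:|t_k|\le s\}\,\frac{ds}s .$$
Thus $\mathcal N_{\mathbb Z}(r)\sim2r$.

**Lemma 3.** *Let $(c_k)$ be rapidly decreasing.*

1. *If $\sum_kc_ke^{2i\pi(ut_k+vy_k)}$ vanishes near $(u_0,v_0)$, then $\sum_{k\in K}c_ke^{2i\pi u_0t_k}=0$ for every class $K$.*
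2. *If $c\ne0$ is supported in a set $K$, and $\sum_kc_ke^{2i\pi ut_k}$ vanishes on an interval of length $\ell$, then $\mathcal N_K(r)\ge2\ell r-O(\log r)$.*

*Proof.* (1) Absorb the phases into $c_k$, so that $(u_0,v_0)=(0,0)$. Differentiation in $v$ gives $\sum c_kq(y_k)e^{iut_k}=0$ for every polynomial $q$ and all $|u|\le\delta$, for some $\delta>0$. The function
$$\psi_p(t)=\Big(\frac{\sin(\delta t/p)}{\delta t/p}\Big)^p$$
is an average of these exponentials, so $\sum c_kq(y_k)\psi_p(t_k)=0$.

Fix any real $v$, and take for $q$ the Taylor polynomial of $e^{ivy}$ of degree $p-1$. Since $y_k=o(t_k)$,
$$\big|\psi_p(t_k)\big(e^{ivy_k}-q(y_k)\big)\big|\le\Big(\frac{e|vy_k|}{\max(p,\delta|t_k|)}\Big)^p\le2^{-p}$$
for large $p$, uniformly in $k$. As $\psi_p\to1$ boundedly, $\sum c_ke^{ivy_k}=0$ for all $v$. Hence the measure $\sum c_k\delta_{y_k}$ is zero.

(2) Center the interval by modulation. The nonzero meromorphic function $\sum c_k/(z-t_k)$ is then bounded by $\|c\|_1e^{-\pi\ell|\operatorname{Im}z|}/|\operatorname{Im}z|$. The mean of the logarithm of its modulus on $|z|=r$ is at most $-2\ell r+O(1)$. Jensen's formula gives the stated lower bound for its poles. □

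*End of the proof.* Recall that $B<1/2$. Take $1/2+B<\ell<\ell'<1$ and set $\eta=\ell/2-B>0$. By Lemma 1 and ergodicity, there is almost surely a nonzero $b^0\perp\mathcal T([-\ell'/2,\ell'/2])$. Let
$$b_k=\overline{b^0_k}\,w_k\varphi(t_k),$$
where $\varphi$ is a Schwartz function with spectrum in $|\nu|\le(\ell'-\ell)/2$, chosen so that $b\ne0$. Then $\sum b_kW(t_k)=0$ for every $W$ of polynomial growth with spectrum in $[-\ell/2,\ell/2]$.

Put $c_k=b_kZ(t_k)$, which has the same support as $b$. By (3),
$$\sum_kc_ke^{2i\pi\alpha t_k}h(t_k)=0,\qquad h\in PW_\Sigma,\quad|\alpha|<\eta.$$
Since $(c_k/w_k)\in\ell^2$, this is a continuous functional vanishing on $\mathcal T$. By (9) it vanishes on $\tilde{\mathcal T}$. Therefore
$$\sum_kc_ke^{2i\pi((\alpha+\beta)t_k+\beta y_k)}=0,\qquad|\alpha|<\eta,\quad\tilde\nu_1<\beta<\tilde\nu_2 .$$
By Lemma 3(1), the exponential sum over each class vanishes on an interval of length $B+2\eta=\ell-B>1/2$. By Lemma 3(2), each class meeting the support of $b$ satisfies $\liminf\mathcal N_K(r)/r>1$.

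Only one class $K$ can have this property. It therefore contains the support of $b$, whatever the value of $\ell$. Applying Lemma 3(2) to $b$ and letting $\ell\to1$, we get $\mathcal N_K(r)\sim2r$. The complement of $K$ has density zero, and so does $\{k:y_{k+1}\ne y_k\}$. By the ergodic theorem this last set is almost surely empty. Since $y_0=0$, we have $\tilde t_k=t_k$ for all $k$.

The function $X-\tilde X$ now has a double zero at every $t_k$. The sign changes of $X'$ and $\tilde X'$ have density $1$, so $2\nu_1,2\tilde\nu_1\le1$ by [18]. Hence $\nu_2,\tilde\nu_2\le1/2+B<1$. The spectrum of $X-\tilde X$ lies in an interval of length less than $2$, and Cartwright–Levinson gives $X=\tilde X$. □

### 5.2. Proof of Theorem 1, part 1

Rescale time so that $\rho=1$. Let $\mathcal Q$ be the set of Palm laws of band-pass Gaussian signals with $\rho=1$ and $|\Sigma|<1$.

Suppose that two members of $\mathcal Q$, possibly equal, induce the same law of heights. Draw the heights, then draw the two signals independently conditionally on them. This coupling is stationary. Almost all its ergodic components have the same marginals, since those are ergodic. Order the signals so that $|\tilde\Sigma|\le|\Sigma|$. Theorem 2 shows that they coincide. Thus the law of the heights determines the member of $\mathcal Q$, and the conditional law of the signal given the heights is a point mass.

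We construct $\mathcal R$ in three Borel steps.

1. The empirical laws of the shifts of $a$ converge almost surely to the law of the heights.
2. The set $\mathcal Q$ is analytic, being a Borel image of a Borel set of spectral densities. An injective Borel map on an analytic set has a Borel measurable inverse on its range, and that inverse has a Borel extension [19, §§12, 14]. This recovers the Palm law.
3. Condition this law on the cell containing $a$ in a fixed increasing sequence of finite partitions generating the Borel sets of $\mathbb R^{\mathbb Z}$. By martingale convergence, these conditional laws converge to the point mass at the signal.

The construction succeeds almost surely for all the countably many choices of $T$.

Given $Y=X\circ\gamma$, list its heights starting from any extremum $u_0$, and put $T=\gamma(u_0)$. Then $\mathcal R$ returns $X(T+\cdot/\rho)$. Inverting this function on each interval of monotonicity gives $\rho(\gamma-T)$. Its time averages give the dilated covariance. □

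### 5.3. Proof of Proposition 1

Take $\rho=1$ and work under $\mathbb P^\circ$. The constant
$$H_0=\mathbb E^\circ\int_0^{t_1}X^2+\mathbb E^\circ\int\frac{X(t)^2}{1+t^2}dt$$
is finite by Cauchy–Schwarz, since the number of extrema in a unit interval has exponential tails (see the proof of Lemma 4). If $H>H_0$, the ergodic theorem shows that $t\mapsto X(t_nt/n)$ is a candidate for large $n$. The selected bands therefore satisfy $\limsup|\Sigma_n|\le|\Sigma|$.

Consider the empirical law, over $0\le k<n$, of $X(t_k+\cdot)$ and $f(s_k+\cdot)$ together with their shifted gap sequences. These laws are tight, because of (4), the bound on the spectra, and $s_n=n$.

Take any subsequential limit along which $\Sigma_n\to\tilde\Sigma$. It is the law of a stationary pair $(X,\tilde X)$ with equal heights and first marginal $\mathbb P^\circ$. The limiting gaps are positive, since successive heights differ. The spectrum of $\tilde X$ lies in $\tilde\Sigma$. Fatou's lemma gives $\mathbb E\tilde t_1\le1$ and $\mathbb E\int_0^{\tilde t_1}\tilde X^2\le H$.

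Let $\mu$ be the mean of $\tilde t_1$ in an ergodic component. After rescaling, Theorem 2 gives $\mu|\tilde\Sigma|\ge|\Sigma|\ge|\tilde\Sigma|$. As the average of $\mu$ is at most $1$, equality holds in almost every component. Hence $\tilde X=X$.

It follows that
$$\liminf\frac1n\sum_{k<n}\min(s_{k+1}-s_k,\ t_{k+1}-t_k)\ge1.$$
Both gap sequences have averages tending to $1$, so the identity $|p-q|=p+q-2\min(p,q)$ concludes the proof. □

### 5.4. Proof of Theorem 1, part 2

Fix $\rho<\rho'<|\Sigma|$. For a large integer $L$, define $p=\lfloor\nu_1L\rfloor+1$ and $n=\lfloor\nu_2L\rfloor-1-p$. Let $V$ be the space of real functions
$$x(t)=2\operatorname{Re}\sum_{j=p}^{p+n}c_je^{2i\pi jt/L},$$
with the norm of $L^2[0,L]$. Its dimension is $N=2n+2=|\Sigma|L+O(1)$.

Take independent circular Gaussian coefficients with $\mathbb E|c_j|^2=\int_{j/L}^{(j+1)/L}\mathcal S$. The covariance of $x$ on $V$ lies between two fixed positive multiples of the identity. In particular its density is at most $e^{CL}$. As $L\to\infty$, $x$ converges in law to $X$ in $C^2_{\rm loc}$, and its rate of extrema tends to $\rho$. All constants below are independent of $L$.

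Almost surely $x$ has nondegenerate critical points $0<t_1<\dots<t_m<L$. Set $\Phi(x)=(x(t_k))_{k\le m}$. This map is locally smooth, with differential $Ah=(h(t_k))_{k\le m}$.

Let $m_i$ count the critical points in $I_i=[i,i+1]$, and put
$$\mu_i=\min\Big(\min_{I_i}(|x'|+|x''|),\ |x'(i)|,\ |x'(i+1)|\Big),\qquad\|g\|_i=\sup_{I_i}(|g|+|g'|+|g''|).$$
If $\|g\|_i\le\mu_i/2$, the critical points of $x+sg$ in $I_i$ remain interior and nondegenerate for $0\le s\le1$. Their number is constant. A critical value has second derivative $-g'^2/(x+sg)''$ in $s$. Its total change $\Delta a_k$ therefore satisfies
$$|\Delta a_k-g(t_k)|\le\|g\|_i^2/\mu_i.\tag{10}$$

**Lemma 4.** *For $s>0$, $0<u<1$ and $1\le\ell\le L$,*
$$\mathbb P(m_0>s)\le Ce^{-cs},\qquad\mathbb P(\mu_0\le u)\le C\sqrt u,\qquad\mathbb P\Big(\sum_{0\le i<\ell}m_i>\rho'\ell\Big)\le Ce^{-c\ell^{1/10}}.$$

*Proof.* Jensen's formula gives $m_0\le\log_2\big(\sup_{|z|\le2}|x'(z)|/|x'(0)|\big)$, which proves the first bound.

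For the second, $\sup_{I_0}(|x''|+|x'''|)\le u^{-1/2}$ except with probability $C\sqrt u$. On this event, if $|x'|+|x''|\le u$ somewhere in $I_0$, then it is at most $2u$ on a set of length at least $u^{3/2}$. The expected length of that set is $O(u^2)$. Markov's inequality applies, and the two endpoints contribute $O(u)$.

For the third, take $s=\ell^{1/10}$ and $u=\ell^{-1/4}$, and set
$$\phi(x)=\sup_{g\in V}\big[\min(m_0(x+g),s)-2su^{-1}\|g\|_0\big].$$
Then $\min(m_0,s)\le\phi\le s$, and $\phi\le m_0$ when $\mu_0>u$. Thus $\mathbb E\phi\le\mathbb Em_0+C\ell^{-1/40}$. By (2), $\sum_{i<\ell}\phi(x(i+\cdot))$ is $C\ell^{17/20}$-Lipschitz on $V$. By Gaussian concentration it exceeds $\rho'\ell$ with probability at most $Ce^{-c\ell^{3/10}}$. Finally, $\mathbb P(\max_{i<\ell}m_i>s)\le C\ell e^{-cs}$. □

**Lemma 5.** *With probability at least $9/10$, one has $m\le\rho'L$ and $\det AA^*\ge e^{-CL}$.*

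*Proof.* We use (3) to reduce the determinant to a resultant and a Vandermonde determinant.

*Step 1: the resultant.* With $\zeta=e^{2i\pi t/L}$, write the positive frequency part of $x'$ as $Z=\zeta^pP(\zeta)$, where $P=\sum_{j=0}^nz_j\zeta^j$. Set $P^*(\zeta)=\zeta^n\overline{P(1/\bar\zeta)}$. We have $\mathbb E|z_j|^2\ge c(j+1)^2/n^3$ and $\sum\mathbb E|z_j|^2\le C$. Hence, for $|\zeta|=e^{-y/n}$ and $y\ge0$,
$$c(1+y)^{-3}\le\mathbb E|P(\zeta)|^2,\ \mathbb E|P^*(\zeta)|^2\le C.\tag{11}$$

Let $\zeta_i$ be the roots of $P$, and put $y_i=n\big|\log|\zeta_i|\big|$. Apply Jensen's formula to $P$ and $P^*$ between the radii $e^{-y/2n}$ and $1$. By (11),
$$\mathbb E\#\{i:y_i\ge y\}\le Cn\log(2+y)/y.$$
The count is also at most $n$, so $\mathbb E\sum_i\log(1+y_i)\le Cn$.

Let $Q$ be an independent copy of $P$. The Mahler measure $\mathcal M=|z_n|\prod\max(1,|\zeta_i|)$ satisfies $\mathbb E\log\mathcal M=\mathbb E\log|P(1)|=O(1)$, and
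$$|\operatorname{Res}(P,Q^*)|=\mathcal M^n\prod_i\frac{|Q^*(\zeta_i)|}{\max(1,|\zeta_i|)^n}.$$
Conditioning on $P$ and using (11) gives $\mathbb E\log|\operatorname{Res}(P,Q^*)|\ge-Cn$.

Now $P_\vartheta=P\cos\vartheta+Q\sin\vartheta$ has the law of $P$. The function $\vartheta\mapsto\operatorname{Res}(P_\vartheta,P_\vartheta^*)$ is a trigonometric polynomial with top coefficient
$$4^{-n}\operatorname{Res}\big(P-iQ,(P+iQ)^*\big).$$
The polynomials $P\pm iQ$ are independent copies of $\sqrt2P$. Jensen's formula in $e^{i\vartheta}$ gives $\mathbb E\log|\operatorname{Res}(P,P^*)|\ge-Cn$. Hadamard's bound $|\operatorname{Res}(P,P^*)|\le(\sum|z_j|^2)^n$ controls the positive part. Therefore
$$\mathbb E\log^-|z_n\operatorname{Res}(P,P^*)|\le CL.\tag{12}$$

Consider $\mathsf W:h\mapsto W_h$, from $V\otimes\mathbb C$ to the trigonometric polynomials of degree at most $n$. In orthonormal Fourier bases it is the map $(U_1,U_2)\mapsto U_1P^*-U_2P$, with $\deg U_1,\deg U_2\le n$. Deleting the column $U_1=\zeta^n$ leaves a minor equal to $\pm z_n\operatorname{Res}(P,P^*)$. By Cauchy–Binet,
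$$\det\mathsf W\mathsf W^*\ge|z_n\operatorname{Res}(P,P^*)|^2.\tag{13}$$

*Step 2: completing the sampling set.* Put $M=2n+1$ and $\lambda=M/L>\rho'$. Work on the event $m\le\rho'L$, whose probability tends to one. Extend the $t_k$ periodically and define
$$j(k)=\max_{k'\le k}\big(\lceil\lambda t_{k'}\rceil+k-k'\big).$$
The maximum is attained with $k-k'<m$. We have $j(k+m)=j(k)+M$ and $j(k+1)=\max(j(k)+1,\lceil\lambda t_{k+1}\rceil)$.

Set $s_{j(k)}=\lambda t_k$, and $s_j=j-1/2$ for the unused indices. The sequence $(s_j)$ is increasing, and each added point is at distance at least $1/2$ from its neighbors. Put
$$u_j=s_j-j,\qquad\delta_j=\min(1,s_{j+1}-s_j,s_j-s_{j-1}).$$
For $t_k\in I_i$,
$$|u_{j(k)}|\le C+\max_{1\le\ell\le L}(m_{i-\ell+1}+\dots+m_i-\lambda\ell)_+.$$
By Rolle's theorem, $\delta_{j(k)}\ge c\min\big(1,\mu_i/\sup_{[i-1,i+2]}|x'''|\big)$. Lemma 4 bounds all moments of $m_i$, of the displayed maximum, and of the logarithm of this last expression. Cauchy–Schwarz then gives, with the expectation restricted to our event,
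$$\mathbb E\sum_{j=1}^M\big(u_j^2+\log^2\delta_j\big)\le CL.\tag{14}$$

*Step 3: the Vandermonde determinant.* Let $\mathsf E$ evaluate trigonometric polynomials of degree at most $n$ at the $M$ points $s_j/\lambda$. With $f(s)=-\log|2\sin(\pi s/M)|$,
$$-\log|\det\mathsf E|^2=M\log L+2\sum_{j=1}^M\sum_{q=1}^nf(q+v_{jq}),\qquad v_{jq}=u_{j+q}-u_j.$$
If all $v_{jq}$ vanish, this equals $M\log(L/M)=O(L)$. Expand each term about $q$. The linear terms cancel, because $\sum_jv_{jq}=0$.

If $|v_{jq}|\le q/2$, the remainder is at most $Cv_{jq}^2/q^2$. These terms total at most $C\sum u_j^2$.

Otherwise, choose $i\in\{j,j+q\}$ with the larger $|u_i|$. Then $q<4|u_i|$, and the remainder is at most $\log(2q/\delta_i)+2|u_i|/q$. The terms assigned to $i$ total at most $C(u_i^2+\log^2\delta_i)$. Thus
$$-\log|\det\mathsf E|^2\le CL+C\sum_j\big(u_j^2+\log^2\delta_j\big).\tag{15}$$

*Step 4: conclusion.* Row $j$ of $\mathsf E\mathsf W$ has norm $|Z(s_j/\lambda)|\sqrt{N/L}$. By (3), row $j(k)$ is $-Z(t_k)$ times row $k$ of $A$. The Hadamard–Fischer inequality gives
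$$|\det\mathsf E|^2\det\mathsf W\mathsf W^*\le e^{CL}\det AA^*\prod_j|Z(s_j/\lambda)|^2.$$
The logarithm of the product is at most $2\sum_i(m_i+C)\sup_{I_i}|Z|$, which has expectation $O(L)$. Combine (12)–(15) with Markov's inequality. □

A lower bound on the Jacobian is useful only together with a bound on multiplicities. Fix an orthonormal basis of $V$.

**Lemma 6.** *Fix $m\le\rho'L$ and a projection $\Pi$ onto $N-m$ coordinates, and put $\Psi=(\Phi,\Pi)$. Consider the $x$ with $m$ critical points that satisfy*
$$\|x\|^2+\sum_{i<L}\big(m_i^2+\mu_i^{-1/4}\big)\le C_1L,\qquad|\det d\Psi(x)|\ge e^{-C_1L}.\tag{16}$$
*At most $e^{CL}$ of them share any one value of $\Psi$, where $C$ depends on $C_1$.*

*Proof.* The squared Hilbert–Schmidt norm of $d\Psi$ is $O(L)$. By (16), its singular values satisfy $\sum\log^+(1/\varsigma_i)\le CL$. Let $r(x,\sigma)$ count those below $\sigma^{1/4}$. For a small fixed $\sigma_0$ and $\sigma_j=2^{-j}\sigma_0$,
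$$\sum_{j\ge0}r(x,\sigma_j)\le CL.\tag{17}$$

Take a finite subset of a fiber. Split it into $e^{CL}$ parts of diameter at most $\sigma_0\sqrt L$, on each of which all the counts $m_i$ are fixed. We claim that a part $\mathcal A$ of diameter at most $\sigma\sqrt L$, with $\sigma\le\sigma_0$, can be split into at most
$$\exp\Big(C\min_{x\in\mathcal A}r(x,\sigma)+C\sigma^{1/40}L\Big)\tag{18}$$
parts of diameter at most $\sigma\sqrt L/2$.

Choose $x$ attaining the minimum, and let $x+g\in\mathcal A$. Call $I_i$ exceptional if $\|g\|_i>\sigma^{7/8}$ or $\mu_i(x)<\sigma^{1/4}$. By (2) and (16), there are at most $C\sigma^{1/16}L$ exceptional intervals. By Cauchy–Schwarz, they contain a set $K$ of at most $C\sigma^{1/32}L$ critical points.

In the other intervals, the critical points of $x$ and $x+g$ correspond with the same indices, because the counts $m_i$ agree. Their heights agree, so (10) gives $|g(t_k)|\le\sigma^{3/2}$. Also $\Pi g=0$.

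Replace the rows of $d\Psi(x)$ indexed by $K$ with zeros. The new matrix sends $g$ to a vector of norm at most $C\sigma^{3/2}\sqrt L$. It has at most $r(x,\sigma)+|K|$ singular values below $\sigma^{1/4}$. Hence $g$ lies within $C\sigma^{5/4}\sqrt L\le\sigma\sqrt L/8$ of a subspace of at most that dimension, which depends only on $x$ and $K$.

There are at most $\exp(C\sigma^{1/40}L)$ choices of $K$. In each subspace, cover the ball of radius $\sigma\sqrt L$ by balls of radius $\sigma\sqrt L/8$. This proves (18).

Iterate until all parts are singletons. By (17) and (18), the product of the branching numbers along each branch of the resulting tree is at most $e^{CL}$. The reciprocals of these products sum to one. There are therefore at most $e^{CL}$ leaves. □

**Lemma 7.** *Suppose that the conditional law in Theorem 1(2) has atoms with positive probability. Then, for every $\varepsilon>0$, there are arbitrarily large $L$ with the following property. With probability at least $3/4$, $x$ is within $\varepsilon\sqrt L$ of a member of a list of at most $2^{m+2L}$ functions, and this list is a Borel function of $\Phi(x)$.*

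*Proof.* The conditional mass of the actual signal is $\theta$-invariant, hence almost surely constant. If it is positive, almost every conditional law is uniform on the same finite number $q$ of signals. Thus $X(T_0+\cdot)$ belongs to a list of $q$ functions determined by its heights.

For an integer $R$, translate these functions by all possible values of $T_0$ in $R^{-1}\mathbb Z\cap[-R,0]$, and add the zero function. For large $R$ the new list has at most $2^R$ entries. Let $\mathcal D(X)$ be $R^{-1}$ times the squared distance in $L^2[0,R]$ from $X$ to this list. As $R\to\infty$, $\mathcal D(X)\to0$ in probability. It is bounded by $R^{-1}\int_0^RX^2$, hence uniformly integrable. Fix $R$ with $\mathbb E\mathcal D(X)<\varepsilon^2/4$.

Approximate the nonzero entries in probability by continuous functions of finitely many heights, keeping this strict inequality. Then $\mathcal D$ is almost surely continuous for the $C^2_{\rm loc}$ topology. It follows that $\mathbb E\mathcal D(x)<\varepsilon^2/4$ for large $L$.

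Take $L$ divisible by $R$, and use this approximation on each block $[jR,(j+1)R]$. By stationarity and Markov's inequality, the total squared error is at most $\varepsilon^2L$ with probability at least $3/4$. The list for block $j$ is determined by $\Phi(x)$ and the number of extrema in $[0,jR]$. These nondecreasing counts have at most $2^{m+L}$ possibilities. There are at most $2^L$ choices of entries over all blocks. □

*End of the proof.* Suppose that there are atoms. Let $\mathcal G\subset V$ be the set on which the conclusions of Lemmas 5 and 7 hold, and on which
$$\|x\|^2+\|\Phi(x)\|^2+\sum_{i<L}\big(m_i^2+\mu_i^{-1/4}\big)\le CL.$$
By Lemma 4, $\mathbb P(\mathcal G)\ge1/2$ for a constant $C$ independent of $\varepsilon$.

By Cauchy–Binet, each $x\in\mathcal G$ admits a coordinate projection $\Pi$ with $|\det d(\Phi,\Pi)|\ge e^{-CL}$. Split $\mathcal G$ according to $m$ and $\Pi$, which gives at most $e^{CL}$ pieces.

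On one piece, $\Phi(x)$ lies in a ball of volume at most $e^{CL}$. Given $\Phi(x)$, the vector $\Pi x\in\mathbb R^{N-m}$ lies in at most $2^{m+2L}$ balls of radius $\varepsilon\sqrt L$. The image of the piece under $\Psi$ thus has volume at most $e^{CL}\varepsilon^{N-m}$.

By the area formula and Lemma 6, the piece itself satisfies the same bound, with a larger $C$. The density of $x$ is at most $e^{CL}$, and $N-m\ge\kappa L$ with $\kappa=(|\Sigma|-\rho')/2$. We conclude that
$$1/2\le e^{CL}\varepsilon^{\kappa L},$$
which is false for small $\varepsilon$. The conditional law is therefore atomless.

Finally, let $\gamma_*$ send $k$ to the $k$-th extremum of $X$ counted from $T_0$, and make $X\circ\gamma_*$ linear on each $[k,k+1]$. The observation is then a function of the heights alone. From $\alpha\gamma_*+\beta$ one obtains $\gamma_*-T_0$, because $\gamma_*(k)/k\to1/\rho$, and hence one obtains $X(T_0+\cdot)$. The law of this signal is equivalent to $\mathbb P^\circ$, so success with positive probability would produce an atom. □

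## 6. Discussion and conclusions

For noiseless band-pass Gaussian signals above the threshold, slow variation of the clock is not needed for identifiability. The signal has more extrema than degrees of freedom, and this excess fixes the clock. Below the threshold, for spectra bounded above and away from zero, the heights leave a continuum of possible signals, so some prior restriction on the warping is necessary. The counterexample depends on the signal, and says nothing against estimation within a restricted class of warpings.

We have not treated the critical case $\rho=|\Sigma|$, additive noise, or spectra made of several separate bands. Proposition 1 gives neither a rate nor an efficient algorithm. The energy-preserving operator $\sqrt{\gamma'}\,X\circ\gamma$ of [1] also remains open. Its invariants are the energies between successive zeros, which suggests a threshold governed by the rate of zero crossings.
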